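# State merging with a perfect teacher: How many merges have to be tested?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-merging learner searches the quotients of the prefix automaton of a positive sample. We ask how many quotients it has to test if the sample is representative and a teacher says, without error, whether a quotient accepts a string outside the target language. Let $N$ be the number of prefixes of the sample and let $\sigma$ bound the size of the strongly connected components of the canonical automaton. Over any fixed alphabet with at least two letters the answer is $N^{\Theta(\sigma)}$. If the teacher also returns counterexamples, then $2^{O(\sigma\log\sigma)}N^3$ tests suffice and $2^{\Omega(\sigma\log\sigma)}$ are necessary, so polynomially many suffice exactly when $\sigma=O(\log N/\log\log N)$. In particular, state merging with a perfect teacher can be exponentially weaker than an observation table filled by membership queries.

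**Key words:** State merging, regular, exact learning, representative sample, query complexity

## 1 Introduction

Algorithms for learning regular languages mostly come in two kinds. Some fill an observation table by membership queries (MQs). Others, such as RPNI [2] and its evidence-driven relatives [3], start from the prefix automaton of a positive sample and merge states as long as no negative example is accepted. Kasprzik [1] treats both kinds within one meta-algorithm, GENMODEL. Section 4 of that paper suggests a further setting: keep a representative positive sample, give up MQs, and let a teacher check the automaton that results from each merge. The cost of learning in this way is not analysed there.

The setting looks favourable. The target is one of the quotients of the prefix automaton [4], and the teacher is as good as a negative sample containing *every* string outside the target. Moreover, a representative sample and polynomially many MQs identify the target [5]. If the teacher were willing to check arbitrary automata, an MQ could be simulated by submitting an automaton for a single string. The only handicap is that every query must be obtained by merging.

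We show that this handicap is severe, and that its extent depends on the strongly connected components of the target. Section 3 gives an algorithm that is polynomial whenever these components have bounded size, for instance on all finite languages. Section 4 shows that its dependence on the component size is optimal up to constant factors in the exponent, both with and without counterexamples. In particular, we construct $(m-1)!$ languages over two letters, with $O(m)$ states each and a common representative sample, such that any query can be answered so as to exclude at most one of them. This bound holds for every merge order, every backtracking strategy and any amount of computation.

## 2 Preliminaries

We fix an alphabet $\Sigma$ with $k\ge2$ letters. $Pref(X)$ is the set of prefixes of strings in $X$, and $u^{-1}L=\{e\mid ue\in L\}$. Automata may be partial, and $\mathcal L(\mathcal A)$ is the language accepted by $\mathcal A$.

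The target $L$ is a non-empty regular language. Its *canonical automaton* $\mathcal A_L$ is the minimal DFA without failure state, and $I$ is its number of states. The *state of* $u\in Pref(L)$ is the state that $u$ reaches in $\mathcal A_L$. A *component* is a strongly connected component. The *height* of a state is the largest number of components met by a path starting in it.

**Definition 1.** *A finite set $X\subseteq L$ is* representative *for $L$ if every transition of $\mathcal A_L$ is used by some string of $X$ and every final state is the state of some string of $X$.*

This is structural completeness in the sense of [4]. The condition on final states, which [1] omits, ensures that $\mathcal A_L$ can be obtained by merging.

Put $P=Pref(X)$ and $N=|P|$, so that $I\le N$. The elements of $P$ are *nodes*. The *prefix automaton* has state set $P$, start state $\varepsilon$, final states $X$, and an *edge* $u\xrightarrow{a}ua$ for each $ua\in P$.

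**Definition 2.** *For a partition $\pi$ of $P$, the* quotient *$\mathcal A_\pi$ has the blocks $[u]$ of $\pi$ as states, the start state $[\varepsilon]$, the final states $[u]$ for $u\in X$, and the transitions $[u]\xrightarrow{a}[ua]$ for $ua\in P$. We write $\mathcal L(\pi)$ for its language. We call $\pi$ a* congruence *if $\mathcal A_\pi$ is deterministic, and* sound *if $\mathcal L(\pi)\subseteq L$.*

**Definition 3.** *In a* merge query *the learner submits a partition $\pi$ and is told whether it is sound. The query is* strong *if a negative answer comes with a counterexample from $\mathcal L(\pi)\setminus L$ chosen by the teacher, and* weak *otherwise.*

A weak query is the procedure COMPATIBLE of [1] run with the negative sample $\Sigma^*\setminus L$. A strong query adds the procedure PREVENTMERGE. They are subset queries [6] confined to quotients. Our algorithm only submits congruences, whereas our lower bounds allow all partitions.

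The consistency query proposed in [1] also demands that strings ending in a non-final state lie outside $L$. For prefix-free $L$ and a congruence $\pi$ this follows from soundness, because every state of $\mathcal A_\pi$ can reach a final state. All targets in our lower bounds are prefix-free, so these bounds cover consistency queries as well.

**Definition 4.** *Consider deterministic learners that receive $\sigma$ and a representative sample with at most $N$ prefixes, and that identify $L$ whenever all components of $\mathcal A_L$ have at most $\sigma$ states. Then $Q_{\rm weak}(N,\sigma)$ and $Q_{\rm strong}(N,\sigma)$ denote the least worst-case number of weak and of strong merge queries, respectively, used by such a learner.*

We always assume $\sigma\le N$. Representativeness will be used through the following observation.

**Lemma 1.** *Let $Z$ be a set of states of $\mathcal A_L$ closed under transitions, and let $Y$ be a set of nodes with states in $Z$. Suppose that every transition starting in $Z$ is used by an edge with both ends in $Y$, and that every final state in $Z$ is the state of a node in $Y\cap X$. If a congruence $\pi$ identifies any two nodes of $Y$ with equal states, then $y^{-1}L\subseteq y^{-1}\mathcal L(\pi)$ for all $y\in Y$.*

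Proof: Send each state in $Z$ to the block containing its nodes from $Y$. This map preserves transitions and final states, and hence accepting runs. □

## 3 An algorithm for learning from merge queries

### 3.1 Algorithm COMPMERGE

A sound merge need not be correct. For example, $X=\{ac,bc,cd\}$ is representative for $L=\{ac,bc,bd,cc,cd\}$. Identifying $a$ with $b$ and $ac$ with $bc$ is sound, but no congruence that identifies $a$ and $b$ accepts $L$. The learner must therefore be able to revoke merges.

COMPMERGE works through the components in order of increasing height. Call a congruence *$h$-complete* if it identifies any two nodes that have the same state of height at most $h$. After $h$ rounds the algorithm holds a sound $h$-complete congruence $\rho$. This congruence may contain incorrect merges too, and the learner does not know which they are. In the next round it tries all ways of placing one further component on the prefix automaton, revoking the merges of $\rho$ in and above that component.

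**Definition 5.** *A* pattern *is a partial map $\beta:\{1,\dots,\sigma\}\times\Sigma\to\{1,\dots,\sigma\}$. By $\beta[p,q]$ we denote the set of strings leading from $p$ to $q$ in $\beta$. A* placement *of $\beta$ is a map $f:M\to\{1,\dots,\sigma\}$ with $\emptyset\ne M\subseteq P$ such that:*

- *(P1) Let $u\in M$ and $ua\in P$. If $\beta(f(u),a)$ is defined, then $ua\in M$ and $f(ua)=\beta(f(u),a)$. Otherwise $ua\notin Pref(M)$, and $ua$ is called an* exit.
- *(P2) Whenever $\beta(p,a)$ is defined, there is $u\in M$ with $f(u)=p$ and $ua\in P$.*
- *(P3) $M$ has at most $(k+1)\sigma+1$* roots, *i.e., nodes without a parent in $M$.*

By (P1), a placement of $\beta$ is determined by its roots and their values. So there are $(\sigma+1)^{k\sigma}$ patterns, each with at most $(N\sigma+1)^{(k+1)\sigma+1}$ placements.

Call the nodes in $Pref(M)\setminus M$ *upper* and those outside $Pref(M)$ *lower*. Children of lower nodes are lower, and by (P1) children of nodes in $M$ are in $M$ or lower.

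**Definition 6.** *The partition $\pi(f,\rho)$ has as its blocks the singletons of upper nodes, the non-empty fibres $f^{-1}(p)$, and the non-empty intersections of blocks of $\rho$ with the set of lower nodes. The placement $f$ is* admissible *if $\pi=\pi(f,\rho)$ is a congruence and $y^{-1}\mathcal L(\pi)=y^{-1}\mathcal L(\rho)$ for every exit $y$.*

Admissibility can be checked in polynomial time without queries. The main body of COMPMERGE is as follows.

```
ρ := the partition of P into singletons;
repeat N times
    R := {ρ};  reset all cells to *;
    for every pattern β and every admissible placement f of β do
        if SOUND(β, f, ρ)  R := R ∪ {π(f, ρ)};
    ρ := COMBINE(R);
return A_ρ.
```

SOUND decides whether $\pi(f,\rho)$ is sound. With weak queries it simply asks the teacher. With strong queries it saves most of these questions by keeping a table whose cells stand for languages.

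A *tail* is either $\{\varepsilon\}$ or a language $a\cdot(va)^{-1}\mathcal L(\rho)$ with $va\in P$, so there are at most $N$ tails. A *cell* is a tuple $(\beta,u,p,q,T)$ consisting of a pattern, a node, two numbers $p,q\le\sigma$ and a tail. Its *piece* is the language $u\cdot\beta[p,q]\cdot T$. The *cells of $f$* are those in which $\beta$ is the pattern of $f$, $u$ is a root, $p=f(u)$, and one of the following holds:

- $T=\{\varepsilon\}$ and $q=f(v)$ for some $v\in M\cap X$;
- $T=a\cdot(va)^{-1}\mathcal L(\rho)$ and $q=f(v)$ for some exit $va$.

**Lemma 2.** *If $f$ is admissible, then $\mathcal L(\pi(f,\rho))$ is the union of a subset of $\mathcal L(\rho)$ and the pieces of the cells of $f$.*

Proof: A run visits upper nodes, then fibres of $f$, then lower blocks, where any of these stages may be empty. If an accepting run visits no fibre, each of its blocks lies within a block of $\rho$, and it projects to an accepting run of $\mathcal A_\rho$.

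Otherwise it enters its first fibre at a root $u$, having read exactly $u$. By (P1) and (P2), the transitions between fibres are exactly those of $\beta$. The run either stops in a final fibre or leaves through an exit $va$. From there, by admissibility, exactly $(va)^{-1}\mathcal L(\rho)$ is accepted. Thus the accepting runs that visit a fibre spell precisely the pieces. □

```
procedure SOUND(β, f, ρ)   [strong queries]
    if some cell of f contains 0 return false;
    if all cells of f contain 1 return true;
    ask the merge query π(f, ρ);
    if the answer is yes
        [write 1 into all cells of f; return true]
    else
        [write 0 into a cell of f whose piece contains the counterexample;
         return false].
```

Suppose that $\rho$ is sound. By Lemma 2, $\pi(f,\rho)$ is sound iff the pieces of all cells of $f$ lie in $L$, and every counterexample belongs to one of these pieces. A cell receives 1 only if its piece is contained in $L$, and 0 only if it is not. Hence SOUND is correct, and each query fills at least one cell that contained $*$.

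The next lemma shows that for every node of the next height some placement finds all its continuations.

**Lemma 3.** *Let $\rho$ be a sound $h$-complete congruence, and let the state of the node $u$ have height at most $h+1$. Then some pattern has an admissible placement $f$ such that $\pi=\pi(f,\rho)$ is sound and $u^{-1}\mathcal L(\pi)=u^{-1}L$.*

Proof: Let $C$ be the component of the state of $u$. Number its states $1,\dots,|C|$, and let $\beta$ consist of the transitions inside $C$. Choose the following at most $(k+1)\sigma+1$ *seeds*:

- the node $u$;
- for each transition starting in $C$, the source of an edge using it;
- for each final state in $C$, a node of $X$ with that state.

Let $M$ consist of the nodes that have their state in $C$ and a seed as a prefix, and let $f$ assign to each of them its state. Let $D$ be the set of nodes whose states are reachable from $C$ but lie outside $C$. These states have height at most $h$.

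A path that leaves $C$ never returns. Hence all nodes of $D$ are lower, (P1) holds with all exits in $D$, and every root is a seed, which gives (P3). The choice of the seeds gives (P2).

Consider two nodes in one fibre that both have an $a$-child. Either the children lie in one fibre, or they are nodes of $D$ with equal states and so lie in one lower block. The $a$-children of two nodes in one lower block also lie in one lower block, since $\rho$ is a congruence. Thus $\pi$ is a congruence. For every exit $y$ we have
$$y^{-1}L\subseteq y^{-1}\mathcal L(\pi)\subseteq y^{-1}\mathcal L(\rho)\subseteq y^{-1}L .$$
The first inclusion is Lemma 1 with $Y=D$. The second holds because runs through lower blocks project to $\mathcal A_\rho$, and the third because $\rho$ is sound. So $f$ is admissible.

For a cell $(\beta,v,p,q,T)$ of $f$, the strings in $v\cdot\beta[p,q]$ lead to the state $q$ of $\mathcal A_L$, and $\mathcal A_L$ accepts all of $T$ from $q$. By Lemma 2, $\pi$ is sound. Finally, Lemma 1 with $Y=M\cup D$ gives $u^{-1}L\subseteq u^{-1}\mathcal L(\pi)$. □

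Different nodes are served by different placements, so the sound congruences found in a round have to be combined into one.

```
procedure COMBINE(R)
    for u ∈ P do
        if one of the languages u⁻¹L(π), π ∈ R, contains all the others
            [call u settled; let K(u) be that language];
    return the partition in which unsettled nodes are singletons
           and settled nodes u, v share a block iff K(u) = K(v).
```

**Lemma 4.** *If $R$ is a non-empty set of sound congruences, then COMBINE returns a sound congruence.*

Proof: If $u$ is settled and $ua\in P$, then $ua$ is settled and $K(ua)=a^{-1}K(u)$. So the result is a congruence. If $v\in X$ is settled, then $\varepsilon\in K(v)$, because every quotient accepts $X$. By induction on length, every string accepted from the block of a settled node $u$ therefore lies in $K(u)\subseteq u^{-1}L$.

An accepting run follows the prefix automaton as long as its nodes are unsettled. Thus it either spells a string of $X$, or reaches a first settled node $u$ after reading exactly $u$. In both cases it spells a string of $L$. □

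**Theorem 1.** *If all components of $\mathcal A_L$ have at most $\sigma$ states, then COMPMERGE returns $\mathcal A_L$. It needs $N^{O(k\sigma)}$ weak merge queries, or at most*
$$\sigma^2(\sigma+1)^{k\sigma}N^3$$
*strong merge queries. Apart from parsing counterexamples, it runs in time $N^{O(k\sigma)}$.*

Proof: The initial $\rho$ is sound and 0-complete. Suppose that $\rho$ is a sound $h$-complete congruence at the start of a round. By Lemma 3, each node $u$ whose state has height at most $h+1$ becomes settled with $K(u)=u^{-1}L$. By Lemma 4, the new $\rho$ is thus a sound $(h+1)$-complete congruence.

No height exceeds $N$. So the final $\rho$ identifies all nodes with equal states, and $\mathcal L(\rho)=L$ by soundness and Lemma 1. Being a DFA for $L$ with at most $I$ states, $\mathcal A_\rho$ is $\mathcal A_L$.

The bounds on weak queries and time follow from the number of placements, since inclusion of DFA languages is decidable in polynomial time. In each of the $N$ rounds there are at most $(\sigma+1)^{k\sigma}\sigma^2N^2$ cells, and every strong query fills a new one. □

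### 3.2 The relationship of COMPMERGE to earlier work

RPNI [2] and the corresponding branch of GENMODEL keep every merge that passes the test. As the example above shows, this can fail even if the test is perfect. COMPMERGE instead rebuilds its partition in every round.

Searching the quotients with a teacher goes back to Pao and Carr [7], and the search space is described in [4]. The teacher in [7] answers MQs, as does the one in Angluin's polynomial solution [5] and in the state-merging algorithm QSM [8]. These learners can ask about a single string, whereas a merge query asks about all strings of a quotient at once. With merge queries, the evident method is to test each of the $I^{O(kI)}$ DFAs with at most $I$ states for which $X$ is representative, and to return the sound one with the largest language. Theorem 1 replaces $I$ by $\sigma$ in this bound at the price of a polynomial factor.

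The known negative results do not settle whether one can do better. Finding a smallest DFA consistent with given data is NP-hard [9], even approximately [10] or for the prefixes of a single string [11], but these results concern computation rather than information. Equivalence queries (EQs) alone do not permit polynomial learning [12], and combinations of MQs, EQs and samples are surveyed in [13]. Subset queries with a representative sample, however, do permit polynomial learning. A lower bound for merge queries therefore has to exploit the shape of quotients.

## 4 Can we do with fewer queries? – lower bounds

The property of quotients we exploit is that merging never removes an edge. We work over the five letters $\Gamma=\{a,b,g,s,x\}$ and then encode them in binary.

**Definition 7.** *A* rewiring *of a finite prefix-closed set $S\subseteq\Gamma^*$ is a graph $G$ with vertex set $S$ and edges labeled by letters, such that $G$ contains all tree edges $u\xrightarrow{c}uc$ with $uc\in S$, and every edge labeled $c$ ends in a vertex whose last letter is $c$. We say that $G$* reads *the labels of its paths starting in $\varepsilon$, and write $\mathcal L(G)$ for the set of these strings.*

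Let $\varphi$ be the homomorphism that sends the $i$-th letter of $\Gamma$ to $\mathtt 0^{i-1}\mathtt 1$. For $K\subseteq\Gamma^*$ put $\widehat K=\varphi(K)\mathtt 0^5$. Such a language is prefix-free, since $\mathtt 0^5$ occurs in its strings only as a suffix. The following lemma is proved in A.1.

**Lemma 5.** *Let $\mathcal D$ be a DFA over $\Gamma$ with $d$ states, all reachable and final, whose components have at most $\tau$ states. Let $S\subseteq\mathcal L(\mathcal D)$ be non-empty, finite and prefix-closed, and suppose that $S$ uses every transition of $\mathcal D$.*

*(a) $\widehat S$ has $6|S|$ prefixes and is representative for $L=\widehat{\mathcal L(\mathcal D)}$. The automaton $\mathcal A_L$ has at most $5d+1$ states, and its components have at most $5\tau$ states.*

*(b) For every partition $\pi$ of $Pref(\widehat S)$, either $\mathcal L(\pi)\not\subseteq\widehat{\Gamma^*}$, or $\mathcal L(\pi)=\widehat{\mathcal L(G)}$ for a rewiring $G$ of $S$.*

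We also use a standard adversary argument (cf. [6]). Suppose that $F$ distinct targets share a sample, and that every query has a *default answer* which is valid for all but at most one of them. Let the teacher give this answer whenever it is valid. For fixed random choices, a learner asking at most $n$ queries then behaves identically on all but $n$ of the targets. So it identifies a uniformly random target with probability at most $(n+1)/F$. In particular, a deterministic learner needs $F-1$ queries.

**Theorem 2.** *For every $m\ge2$ there are $(m-1)!$ languages over $\{\mathtt 0,\mathtt 1\}$, each with at most $10m+1$ states, and a common representative sample with at most $66m$ prefixes, such that every strong merge query has a default answer. The same holds for every EQ about a quotient. Hence $(m-1)!-1$ queries are necessary even if both kinds are available.*

Proof: For each permutation $\gamma$ of $\mathbb Z_m$ consisting of a single cycle, let $\mathcal D_\gamma$ have the states $\mathbb Z_m\cup\{t_0,\dots,t_{m-1}\}$, all final, the start state $1$, and the following transitions.

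| state | $a$ | $b$ | $g$ | $s$ | $x$ |
|---|---|---|---|---|---|
| $i\in\mathbb Z_m$ | $i+1$ | $\gamma^{-1}(i)$ | $\gamma(i)$ | $0$ if $i=0$, else $t_0$ | $1$ |
| $t_j$ | $0$ | $0$ | $t_{j+1}$; undefined if $j=m-1$ | $t_0$ | $0$ |

The chain $t_0,\dots,t_{m-1}$ delays all visible effects, much like Moore's combination lock [14]. Put $K_\gamma=\mathcal L(\mathcal D_\gamma)$. The string $g^m$ is rejected from $t_0$, and since the chain is entered only by $s$, every string outside $K_\gamma$ contains the factor $sg^m$.

*The sample.* Define
$$u_j=sg^j\ \ (0\le j<m),\qquad v_i=u_{m-1}\,x\,(gba)^i\ \ (0\le i\le m),\qquad z=v_ms .$$
For every $\gamma$, these strings lead to $t_j$, to $i \bmod m$ and to $0$, respectively. Let $S$ be the prefix closure of the set consisting of
$$z,\qquad u_jc\ \ (0\le j<m,\ c\ne g),\qquad v_ix\ \ (0\le i<m),\qquad v_is\ \ (1\le i<m).$$
The string $z$ uses all $g$-transitions, the $a$- and $b$-transitions of $\mathbb Z_m$, and the $s$-transition of $0$. The other strings use the remaining transitions. Moreover, $|S|\le10m+2\le11m$.

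Our targets are the languages $\widehat{K_\gamma}$ with the sample $\widehat S$, and the size bounds follow from Lemma 5(a). The targets are distinct because, for $0\le i,j<m$, the string $za^iga^{m-j}sg^m$ is in $K_\gamma$ iff $\gamma(i)=j$.

We need two properties of $S$:

1. Every vertex other than $z$ that ends in $s$ leads to $t_0$.
2. The vertices ending in $g$ are the $u_j$ with $j\ge1$ and the $v_lg$ with $0\le l<m$. All of them are prefixes of $z$.

*The default answers.* If the queried quotient accepts a string outside $\widehat{\Gamma^*}$, this string is a counterexample for every target. Otherwise let $G$ be the rewiring from Lemma 5(b). We describe the answers over $\Gamma$; a counterexample $w$ is returned as $\varphi(w)\mathtt 0^5$.

Suppose first that $G$ reads no string containing $sg^m$. Then $\mathcal L(G)\subseteq K_\gamma$ for all $\gamma$. A merge query is answered by 'yes', and an EQ by $zg^m$, which lies in every $K_\gamma$ but not in $\mathcal L(G)$.

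Otherwise $G$ has a path $y_0\xrightarrow{g}y_1\xrightarrow{g}\cdots\xrightarrow{g}y_m$ in which $y_0$ ends in $s$. If $y_0\ne z$, then by property 1 the string $y_0g^m\in\mathcal L(G)$ is a counterexample for all $\gamma$.

So let $y_0=z$. By property 2 we can write $z=y_ie_i$ for $1\le i\le m$. Since $G$ contains all tree edges, $w_i=g^ie_i$ labels a path in $G$ from $z$ back to $z$. We run $w_i$ in $\mathcal D_\gamma$ from the state $0$:

- If $y_i=u_j$, then $w_i=g^{i+m-1-j}x(gba)^ms$. The letter $x$ leads to $1$, the string $(gba)^m$ returns to $1$, and $s$ leads to $t_0$.
- If $y_i=v_lg$, then $w_i=g^iba(gba)^{m-1-l}s$. The state before the last letter is $\gamma^{i-1}(0)-l$. So $w_i$ leads to $0$ if $\gamma^{i-1}(0)=l$, and to $t_0$ otherwise.

Say that $\gamma$ *passes test $i$* if $w_i$ leads from $0$ to $0$. Passing all $m$ tests prescribes the sequence $0,\gamma(0),\dots,\gamma^{m-1}(0)$, so at most one $\gamma$ does so. Now $G$ reads
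$$w=z\;w_m\;(w_mw_1)(w_mw_2)\cdots(w_mw_{m-1})\;g^m ,$$
and $w_m$ begins with $g^m$. If $\gamma$ fails test $m$, then the first $w_m$ leads to $t_0$ and the second is rejected. If $\gamma$ passes test $m$, and $i$ is the first test it fails, then the run is in $0$ before $w_i$ and in $t_0$ after it, and the next $m$ letters are $g^m$. Hence $w$ is a counterexample for all but at most one $\gamma$. □

The counterexamples in this proof have length $O(m^2)$. By contrast with the theorem, $m^2$ MQs for the encodings of $za^iga^{m-j}sg^m$ identify the target.

Remark: The two other aids considered in [1] do not remove the lower bound. Revealing $I$ leaves a subfamily of at least $(m-1)!/(10m+1)$ targets. Furthermore, all targets share a small negative sample that is *separative*, i.e., whose suffixes distinguish all states, including the failure state. To see this, note that
$$E=\{g^j\mid 0\le j\le m\}\cup\{a^isg^m\mid 0\le i<m\}$$
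distinguishes the states of every $\mathcal D_\gamma$. After encoding, two inequivalent states therefore differ on some $\mathtt 0^j$ with $j\le5$, or on some $\mathtt 0^j\mathtt 1\varphi(e)\mathtt 0^5$ with $j\le4$ and $e\in E$. So $\{\mathtt 0^5\mathtt 1\varphi(e)\mathtt 0^5\mid e\in E\}$ is such a sample.

Without counterexamples, the size of the sample enters the base of the exponential. The idea is to hide the correct $g$-edges among many decoys, so that a negative answer does not reveal which decoy has been used (see A.2 for the proof).

**Theorem 3.** *For all $m\ge2$ and $r\ge2m$ there are at least $(r/2)^{m-1}$ languages over $\{\mathtt 0,\mathtt 1\}$, with components of at most $13m$ states, and a common representative sample with at most $60r$ prefixes, such that every weak merge query has a default answer.*

**Corollary 1.** *Fix an alphabet with at least two letters. There is a constant $\sigma_0$ such that, for $\sigma_0\le\sigma\le N$,*
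$$Q_{\rm weak}(N,\sigma)=N^{\Theta(\sigma)}\qquad\text{and}\qquad 2^{\Omega(\sigma\log\sigma)}\le Q_{\rm strong}(N,\sigma)\le2^{O(\sigma\log\sigma)}N^3 .$$
*For a function $\sigma=\sigma(N)$, polynomially many weak queries suffice iff $\sigma$ is bounded, and polynomially many strong queries suffice iff $\sigma=O(\log N/\log\log N)$.*

Proof: The upper bounds are Theorem 1. For the lower bounds, use Theorem 2 with $m=\lfloor\sigma/66\rfloor$ and Theorem 3 with $m=\lfloor\sigma/120\rfloor$ and $r=\lfloor N/60\rfloor$. Additional unused letters change nothing. Finally, $\sigma\log\sigma=O(\log N)$ iff $\sigma=O(\log N/\log\log N)$. □

By the adversary argument, the lower bounds also hold for randomized learners with constant success probability.

## 5 Conclusion

We have determined, up to constant factors in the exponents and a polynomial factor in $N$, how many merges a learner with a representative sample must submit to a perfect teacher. For general targets no strategy substantially improves on enumerating all automata of the right size. The difficulty lies in the strongly connected components. When they are small, COMPMERGE is efficient, and counterexamples raise the component size that polynomially many queries can handle from constant to $\Theta(\log N/\log\log N)$.

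This also bears on the unification pursued in [1], where state merging is mapped to an observation table. There is no efficient translation in the opposite direction, since merge queries cannot simulate MQs with polynomial overhead.

Some questions remain open. COMPMERGE needs the bound $\sigma$ as input, and counterexamples reduce its number of queries but not its running time. We do not know whether time $2^{O(\sigma\log\sigma)}N^{O(1)}$ is possible. Also, the teacher in Theorem 2 chooses counterexamples adversarially, and the complexity under shortest counterexamples remains to be determined.

## A Appendix

### A.1 From five letters to two

Proof of Lemma 5. Write $c_1,\dots,c_5$ for the letters of $\Gamma$.

(a) The prefixes of $\widehat S$ are the $6|S|$ strings $\varphi(u)\mathtt 0^j$ with $u\in S$ and $0\le j\le5$.

Build a DFA $\mathcal B$ with states $(q,j)$, where $q$ is a state of $\mathcal D$ and $0\le j\le4$, and one additional state, which is the only final one. It starts in $(q_0,0)$, where $q_0$ is the start state of $\mathcal D$. The letter $\mathtt 0$ leads from $(q,j)$ to $(q,j+1)$ if $j<4$, and from $(q,4)$ to the final state. The letter $\mathtt 1$ leads from $(q,j)$ to $(q',0)$ if $c_{j+1}$ leads from $q$ to $q'$ in $\mathcal D$.

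Then $\mathcal B$ accepts $L$, and all its states and transitions lie on runs of strings in $\widehat S$. The minimization map $\mu$ from $\mathcal B$ to $\mathcal A_L$ is onto for states, transitions and final states. So $\widehat S$ is representative and $I\le5d+1$.

If $(q,j)$ and $(q',j')$ lie in one component of $\mathcal B$, then $q$ and $q'$ lie in one component of $\mathcal D$. Hence the components of $\mathcal B$ have at most $5\tau$ states. Given a component $C$ of $\mathcal A_L$, choose a component $C'$ of $\mathcal B$ that meets $\mu^{-1}(C)$ and from which no other such component is reachable. Starting in a state of $C'\cap\mu^{-1}(C)$, one can reach a preimage of every state of $C$, and by the choice of $C'$ these preimages lie in $C'$. Thus $|C|\le|C'|\le5\tau$.

(b) Call $j$ the *phase* of the node $\varphi(u)\mathtt 0^j$. If $\pi$ identifies $\varphi(u)\mathtt 0^i$ and $\varphi(v)\mathtt 0^j$ with $i\ne j$, then $\mathcal A_\pi$ accepts $\varphi(u)\mathtt 0^{i+5-j}\notin\widehat{\Gamma^*}$.

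Otherwise every block has a phase. The letter $\mathtt 0$ raises the phase by one, the letter $\mathtt 1$ leads from a phase below 5 to phase 0, and the final blocks are those of phase 5. So $\mathcal L(\pi)\subseteq\widehat{\Gamma^*}$.

For $u,vc\in S$, give $G$ the edge $u\xrightarrow{c}vc$ whenever $\mathcal A_\pi$ has a path labeled $\varphi(c)$ from $[\varphi(u)]$ to $[\varphi(vc)]$. This is a rewiring. A path of $G$ from $\varepsilon$ with label $w$ yields a run on $\varphi(w)$, which $\mathtt 0^5$ extends to an accepting run.

Conversely, consider an accepting run on $\varphi(w)\mathtt 0^5$. Each codeword $\varphi(c_i)$ starts in phase 0. Its last transition therefore stems from an edge $\varphi(v)\mathtt 0^{i-1}\xrightarrow{\mathtt 1}\varphi(vc_i)$ of the prefix automaton. The vertices $vc_i$ obtained in this way form a path of $G$ from $\varepsilon$ with label $w$. □

### A.2 The lower bound for weak queries

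Proof of Theorem 3. Let $\kappa$ range over the maps $\{1,\dots,r\}\to\mathbb Z_m$ that take each non-zero value exactly once. There are $r(r-1)\cdots(r-m+2)\ge(r/2)^{m-1}$ such maps, and all of them are onto.

The DFA $\mathcal D_\kappa$ has the states $\{d_0,\dots,d_r\}\cup\mathbb Z_m\cup\{t_0,\dots,t_m\}$, all final, and starts in $d_0$. The only transitions leaving the states $d_j$ are
$$d_j\xrightarrow{a}d_{j+1}\ \ (j<r),\qquad d_j\xrightarrow{x}\kappa(j)\ \ (j\ge1),\qquad d_0\xrightarrow{s}t_0 .$$
The other transitions are as follows.

| state | $a$ | $b$ | $g$ | $s$ | $x$ |
|---|---|---|---|---|---|
| $i\in\mathbb Z_m$ | $i+1$ | $i$ | $i+1$ | $0$ if $i=0$, else $t_0$ | $1$ |
| $t_j$ | $0$ | $t_j$; undefined if $j=m$ | $t_{\min(j+1,m)}$ | $t_0$ | $0$ |

Put $K_\kappa=\mathcal L(\mathcal D_\kappa)$. Call a string in $\{b,g\}^*b$ a *probe* if it contains at least $m$ letters $g$. Every probe is rejected from $t_0$. A string outside $K_\kappa$ either blocks in some $d_j$, which does not depend on $\kappa$, or contains $s$ directly followed by a probe.

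*The sample.* For $0\le i,j\le m$ define
$$u_j=s(bg)^j,\qquad v_i=u_m\,g\,x\,(ba)^i,\qquad z=v_ms .$$
These strings lead to $t_j$, to $i\bmod m$ and to $0$, respectively. Let $S$ be the prefix closure of the set consisting of $z$ and
$$u_jc\ \ (0\le j\le m,\ c\in\{a,s,x\}),\qquad v_ix\ \ (0\le i<m),$$
$$v_is\ \ (1\le i<m),\qquad a^jxg\ \ (1\le j\le r).$$
Then $S$ uses all transitions of every $\mathcal D_\kappa$; for the $g$-transitions of $\mathbb Z_m$ this holds because $\kappa$ is onto. We have $|S|\le9m+7+3r\le10r$, and the components of $\mathcal D_\kappa$ have at most $2m+1$ states.

Our targets are the languages $\widehat{K_\kappa}$ with the sample $\widehat S$, and Lemma 5(a) gives the size bounds. The targets are distinct because, for $1\le j\le r$ and $0\le i<m$, the string $a^jxa^{m-i}sg^mb$ is in $K_\kappa$ iff $\kappa(j)=i$.

*The default answers.* A quotient that accepts a string outside $\widehat{\Gamma^*}$ is unsound for all targets. So by Lemma 5(b) it suffices to consider a rewiring $G$. If $G$ reads no string containing $s$ directly followed by a probe, then the truth of $\mathcal L(G)\subseteq K_\kappa$ does not depend on $\kappa$.

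Otherwise fix a path of $G$ that starts in a vertex ending in $s$ and is labeled by a probe $w$. We assume $\mathcal L(G)\subseteq K_\kappa$ and show that this path determines $\kappa$, so that 'no' is a default answer.

Every vertex other than $z$ that ends in $s$ leads to $t_0$. Hence the path starts in $z$. This has the following consequence:

$(*)$ Every string that labels a path of $G$ from $\varepsilon$ to $v_m$ leads to the state $0$ of $\mathcal D_\kappa$.

Indeed, $G$ reads such a string followed by $sw$, and $sw$ is rejected from every other state.

For each prefix $w'$ of $w$, the string $zw'$ leads to the element of $\mathbb Z_m$ given by the number of letters $g$ in $w'$. Suppose that after $w'$ our path is in a prefix of $u_mg$. Continuing along tree edges to $v_m$, we read a string in $\{b,g\}^*x(ba)^m$ and so arrive in the state $1$, contrary to $(*)$. The path therefore avoids these prefixes. It follows that each of its $g$-edges ends in a vertex $a^jxg$, and that its last edge ends in a vertex $v_ib$.

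For $2\le l\le m$, let the $l$-th $g$-edge of the path end in $y=a^{j_l}xg$, and let $w'$ be the prefix of $w$ read up to this point. Both $zw'$ and $a^{j_l}xg$ label paths from $\varepsilon$ to $y$. They lead to the states $l$ and $\kappa(j_l)+1$ of $\mathbb Z_m$, respectively.

From $y$ we can follow the rest of our path and then tree edges to $v_m$. This reads a string over $\{a,b,g\}$, which acts as a permutation on $\mathbb Z_m$. By $(*)$ it sends both $l$ and $\kappa(j_l)+1$ to $0$. Hence $\kappa(j_l)=l-1$ for $2\le l\le m$. The indices $j_l$ depend only on the path, so the path fixes the preimage of every non-zero value and thereby determines $\kappa$. □
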